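\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[a4paper]{geometry}
\newtheorem{theo}{Theorem}[section]
\newtheorem{lem}[theo]{Lemma}
\newtheorem{prop}[theo]{Proposition}
\newtheorem{techlem}[theo]{Technical Lemma}
\newtheorem{rem}[theo]{Remark}
\newtheorem{assum}[theo]{Assumption}
\newenvironment{proof}{\par\noindent{\it Proof:}\ }{\hfill$\square$\par\medskip}
\newcommand{\R}{\mathbb R}
\newcommand{\HH}{\mathbb H}
\newcommand{\J}{\mathcal J}
\newcommand{\m}{\mathbf m}

\begin{document}
\title{Optimal Sharp Large Deviations for rank and permutation correlation coefficients}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $p_n(c)$ be the probability that the Pearson coefficient of two independent samples exceeds $c\in(0,1)$ when one sample is spherical. We ask how small this tail can be when invariance under rotations is replaced by invariance under permutations. For two independent copies of an exchangeable vector, the infimum is equivalent to $p_n(c)$. For rank correlation coefficients with arbitrary scores, it is equivalent to $p_n(c)\prod_{j\geq3}(1-c^{2j})^{-1/2}$, and the Fisher--Yates and van der Waerden coefficients reach it. We also find the limit law of the ratio of Pitman's permutation $p$-value to Student's $p$-value under a fixed Gaussian alternative.
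\end{abstract}

\section{Introduction}

Given a non constant sample ${\bf X}\in\R^n$, subtract its empirical mean and divide by its empirical standard deviation. The resulting vector $\hat{\bf X}$ belongs to the sphere
\[\Sigma_n=\Big\{x\in\R^n:\ \sum_i x_i=0,\ \sum_i x_i^2=n\Big\},\]
and the Pearson coefficient of two samples is $r_n=\langle\hat{\bf X},\hat{\bf Y}\rangle/n$. If $\bf X$ is spherical and independent of $\bf Y$, then $r_n$ has a density proportional to $(1-r^2)^{(n-4)/2}$, whatever the law of $\bf Y$. We write $p_n(c)$ for $P(r_n\geq c)$ in this case. The Sharp Large Deviations (SLD) studied by Truong and Zani \cite{TZ} amount to
\begin{equation}\label{pn}
p_n(c)=\frac{(1-c^2)^{(n-2)/2}}{c\sqrt{2\pi n}}\,(1+o(1)),
\end{equation}
which holds locally uniformly in $c\in(0,1)$, as one sees from the density.

An i.i.d. sample is spherical only when it is Gaussian, but it is always invariant under permutations. This weaker symmetry also gives distribution-free coefficients. Choose scores $x\in\Sigma_n$ and replace, in each sample, the observation of rank $i$ by $x_i$. For independent i.i.d. samples with continuous laws, the resulting rank coefficient has tail $P_{x,x}(c)$, where
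\[P_{x,y}(c)=P(\langle x,\tau y\rangle\geq nc)\]
and $\tau$ is a uniform random permutation of the coordinates. Equally spaced scores give Spearman's coefficient. Can some choice of scores, or some exchangeable law, make a spurious correlation as rare as in \eqref{pn}, or rarer?

We answer this question at the precision of \eqref{pn}. Over all exchangeable laws common to the two samples, the smallest tail is equivalent to $p_n(c)$. Rank coefficients cannot reach this value:
\begin{equation}\label{main}
\inf_{x\in\Sigma_n}P_{x,x}(c)=\Pi(c)\,p_n(c)\,(1+o(1)),\qquad \Pi(c)=\prod_{j\geq3}\frac1{\sqrt{1-c^{2j}}}.
\end{equation}
For instance $\Pi(0.5)\approx1.01$ and $\Pi(0.9)\approx5.4$. The classical normal scores are asymptotically optimal for every $c$. No moment, boundedness or non-lattice condition is imposed on the competing laws or scores.

The logarithmic order of these tails is understood. Woodworth \cite{Wood} expressed the rate of a linear rank statistic as a constrained minimum of relative entropy; see also \cite{GLR}. Recently Zou, Chen, \"Ozg\"ur and Wang \cite{ZCOW} proved that the Gaussian law is the one which needs the most mutual information to reach a given correlation with a copy of itself. Together, these results identify the best exponent for a fixed score function. We use the construction of \cite{ZCOW} to discard the vectors which are far from Gaussian. All the remaining vectors have the same exponent, and our main task is to compare them.

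At the level of constants, Pal \cite{Pal} conjectured that Laplace transforms of permutation statistics are governed by a Fredholm determinant; see also McCullagh \cite{McC}. This was proved for smooth or block-constant bounded costs by Tripathi \cite{Tri}, Ottolini and Starr \cite{OS}, and Duan, Lyu and Powell \cite{DLP}. For random samples, Harchaoui, Liu and Pal \cite{HLP} obtained a limit given by a second order Gaussian chaos. Our formulas are of the same type, but they concern tail probabilities and unbounded scores, and the lower bounds are uniform over all scores. Tail approximations with small relative error are known in other permutation problems, such as the $k$-sample problem \cite{KR}.

Our scheme is to expand the Laplace transform in spherical harmonics. For two samples with the same law, all the terms are nonnegative, a fact familiar from coding theory \cite{Sid,DGS}. This alone does not compare tails, and the comparison is false without exchangeability (Section \ref{assumptions}). We use random transpositions to show that the tail is determined by the Laplace transform on a short complex segment. On this segment, the harmonics of degree $o(n)$ contribute positively and the others are negligible.

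Sections \ref{exch} and \ref{rank} contain the results for exchangeable samples and for ranks. The auxiliary statements are proved in Section \ref{proofs}. Section \ref{further} discusses the assumptions and the permutation test, and the Appendix gives the saddle point estimates.

\section{Exchangeable distribution}\label{exch}

\begin{assum}\label{ass}
The vectors ${\bf X},{\bf Y}\in\R^n$ are independent, almost surely non constant, and have the same exchangeable law, which may depend on $n$.
\end{assum}

Throughout the paper, $c\in(0,1)$ is fixed, $c_n=c+O(n^{-1/2})$ and $n\geq9$. The dependence of vectors on $n$ is left implicit, and every asymptotic statement also holds along subsequences. As in \cite{TZ}, we set
\[r_0(\lambda)=\frac{2\lambda}{1+\sqrt{1+4\lambda^2}},\qquad L(\lambda)=\lambda r_0(\lambda)+\frac12\log(1-r_0(\lambda)^2),\qquad\lambda_c=\frac c{1-c^2}.\]
Then $L'=r_0$, $L''>0$, $r_0(\lambda_c)=c$, and $L^*(c)=c\lambda_c-L(\lambda_c)=-\frac12\log(1-c^2)$.

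\subsection{The Laplace transform}

Let $\sigma_n$ be the uniform probability on $\Sigma_n$. Let $\mathcal B_k$ be a real orthonormal basis, in $L^2(\sigma_n)$, of the spherical harmonics of degree $k$ which are symmetric in the coordinates. For $x,y\in\Sigma_n$, put
\[a_k(x,y)=\sum_{f\in\mathcal B_k}f(x)f(y),\qquad Z_{x,y}(z)=E\big(e^{z\langle x,\tau y\rangle}\big).\]
We have $a_0=1$ and $2|a_k(x,y)|\leq a_k(x,x)+a_k(y,y)$. If $U,V$ are i.i.d., then $Ea_k(U,V)=\sum_f(Ef(U))^2\geq0$. The next proposition collects classical facts. We denote by $I_\nu$ the modified Bessel function and by $\HH$ the half-plane $\{\Re z>0\}$.

\begin{prop}\label{laplace}
Let $\alpha=(n-3)/2$ and $Z_k(z)=\Gamma(\alpha+1)\big(\frac2{nz}\big)^\alpha I_{\alpha+k}(nz)$. Then
\begin{equation}\label{gegen}
Z_{x,y}(z)=\sum_{k\geq0}a_k(x,y)Z_k(z),
\end{equation}
uniformly in $x,y$ and locally uniformly in $z\in\HH$. For $\lambda>0$ and $s=r_0(\lambda)$, we have $0<Z_k(\lambda)/Z_0(\lambda)\leq r_0(2\lambda)^k$ for all $k$, and as $n\to\infty$ with $k$ fixed,
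\begin{equation}\label{Z0}
\frac{Z_k(\lambda)}{Z_0(\lambda)}\to s^k,\qquad Z_0(\lambda)\sim\frac{e^{nL(\lambda)}}{\sqrt{(1-s^2)(1-s^4)}}.
\end{equation}
\end{prop}

\subsection{Optimal SLD for $r_n$}

\begin{theo}\label{thexch}
The infimum being taken over all the laws allowed by Assumption \ref{ass},
\[\inf P(r_n\geq c_n)=p_n(c_n)\,(1+o(1)).\]
\end{theo}

Let $\gamma$ be the standard Gaussian law and $\mu_x=\frac1n\sum_i\delta_{x_i}$. We write $w(x)=W_2(\mu_x,\gamma)$ for their quadratic Wasserstein distance. The theorem rests on two lemmas, proved in Section \ref{proofs}.

\begin{lem}\label{far}
For every $\varepsilon>0$ there is $\delta>0$ such that, for large $n$ and all $x\in\Sigma_n$ with $w(x)\geq\varepsilon$,
\[P_{x,x}(c+\delta)\geq e^{-nL^*(c)+\delta n}.\]
\end{lem}

\begin{lem}\label{near}
Let $\varepsilon_n\to0$.
\begin{itemize}
\item[(i)] Let $U,V$ be i.i.d. exchangeable vectors of $\Sigma_n$ with $w(U)\leq\varepsilon_n$ almost surely. For every fixed $K$,
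\[P(\langle U,V\rangle\geq nc_n)\geq(1-o(1))\,p_n(c_n)\sum_{k\leq K}c^k\,Ea_k(U,V).\]
\item[(ii)] Let $x,y\in\Sigma_n$ satisfy $w(x),w(y)\leq\varepsilon_n$ and
\begin{equation}\label{tame}
Z_{x,x}(4\lambda_c)+Z_{y,y}(4\lambda_c)=O\big(e^{nL(4\lambda_c)}\big).
\end{equation}
Then
\[\lim_{K\to\infty}\limsup_{n\to\infty}\Big|\frac{P_{x,y}(c_n)}{p_n(c_n)}-\sum_{k\leq K}c^ka_k(x,y)\Big|=0.\]
\end{itemize}
\end{lem}

\noindent{\it Proof of Theorem \ref{thexch}:} Gaussian samples give the upper bound. For the lower bound, put $U=\hat{\bf X}$ and $V=\hat{\bf Y}$, so that $P(r_n\geq c_n)=EP_{U,V}(c_n)$. Fix $\varepsilon>0$ and take $\delta$ from Lemma \ref{far}.

Say that two vectors of $\Sigma_n$ lie in the same cell if they coincide after sorting their coordinates and rounding them down to multiples of $\delta/2$. A cell is determined by the multiplicities of $O(\sqrt n)$ values, so there are $N=e^{o(n)}$ cells. Two sorted vectors $x,y$ of the same cell satisfy $|x-y|\leq\delta\sqrt n/2$, hence $P_{x,y}(c_n)\geq P_{x,x}(c+\delta)$ for large $n$. By the Cauchy--Schwarz inequality, the probability that $U,V$ lie in the same cell and both have $w\geq\varepsilon$ is at least $P(w(U)\geq\varepsilon)^2/N$. Thus, for large $n$,
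\[P(r_n\geq c_n)\geq e^{\delta n/2}\,p_n(c_n)\,P(w(U)\geq\varepsilon)^2.\]
Suppose that $P(r_n\geq c_n)\leq(1-\eta)p_n(c_n)$ along a subsequence, with $\eta>0$. Then $w(U)\to0$ in probability, so $P(w(U)\leq\varepsilon_n)\to1$ for some $\varepsilon_n\to0$. Conditioned on $w(U),w(V)\leq\varepsilon_n$, the two vectors remain i.i.d. and exchangeable. Lemma \ref{near}(i) with $K=0$ gives a contradiction.\hfill$\square$

\section{Rank case}\label{rank}

\subsection{SLD for given scores}

Let $(H_j)$ be the Hermite polynomials, orthonormal in $L^2(\gamma)$. For $0\leq s<1$, Mehler's formula reads
\[M_s(u,v):=\sum_{j\geq0}s^jH_j(u)H_j(v)=\frac1{\sqrt{1-s^2}}\exp\Big(\frac{2suv-s^2(u^2+v^2)}{2(1-s^2)}\Big).\]
This is the density, with respect to $\gamma\otimes\gamma$, of a standard Gaussian pair with correlation $s$. For $s=r_0(\lambda)$ it can be written
\begin{equation}\label{mehler}
\log M_s(u,v)=\lambda uv-L(\lambda)-\frac{\lambda s}2(u^2+v^2-2).
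\end{equation}
For $x\in\R^n$, set
\[\xi_j(x)=\frac1{\sqrt n}\sum_{i=1}^nH_j(x_i).\]
On $\Sigma_n$ we have $\xi_1=\xi_2=0$, while $\xi_3$ and $\xi_4$ are the rescaled skewness and excess kurtosis. For a finitely supported sequence $\m=(m_3,m_4,\dots)$ of nonnegative integers, put $|\m|=\sum_jjm_j$ and $H_\m(u)=\prod_{j\geq3}H_{m_j}(u_j)$.

\begin{lem}\label{low}
For fixed $K$, there are matrices $Q^{(n)}$, converging to the diagonal matrix with entries $c^{|\m|}$, such that for large $n$ and all $x,y\in\Sigma_n$,
\[\sum_{k\leq K}c^ka_k(x,y)=\sum_{|\m|,|\m'|\leq K}Q^{(n)}_{\m,\m'}\,H_\m(\xi(x))\,H_{\m'}(\xi(y)).\]
Moreover, $\sup_n\sum_ks^k\,\#\mathcal B_k<\infty$ for every $s\in(0,1)$.
\end{lem}

\begin{theo}\label{thmehler}
Let $x,y\in\Sigma_n$ satisfy \eqref{tame}, and assume that $\xi_j(x)\to u_j\in\R$ and $\xi_j(y)\to v_j\in\R$ for every $j\geq3$. Then
\[\frac{P_{x,y}(c_n)}{p_n(c_n)}\longrightarrow\prod_{j\geq3}M_{c^j}(u_j,v_j).\]
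\end{theo}

\begin{proof}
All the moments of $\mu_x$ and $\mu_y$ converge to those of $\gamma$, so $w(x),w(y)\to0$. By Lemma \ref{low}, Proposition \ref{laplace} and the inequality $r_0(4\lambda_c)>c$,
\[\sum_{|\m|\leq K}c^{|\m|}H_\m(u)^2=\lim_n\sum_{k\leq K}c^ka_k(x,x)\leq\limsup_n\frac{Z_{x,x}(4\lambda_c)}{Z_0(4\lambda_c)}<\infty,\]
and similarly for $v$. The series $\sum_\m c^{|\m|}H_\m(u)H_\m(v)$ therefore converges absolutely. By Lemmas \ref{near}(ii) and \ref{low}, its sum is the limit of the ratio. Mehler's formula, applied to each index $m_j$, turns it into the product.
\end{proof}

\subsection{Optimal scores}

Let $\Phi$ be the distribution function of $\gamma$. The van der Waerden scores are $\Phi^{-1}(i/(n+1))$, and the Fisher--Yates scores are the expected order statistics of a standard Gaussian sample. We call either vector, once standardized to lie in $\Sigma_n$, a vector of normal scores.

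\begin{prop}\label{normal}
Normal scores satisfy $\xi_j(x)\to0$ for every $j\geq3$, and $Z_{x,x}(\lambda)=O(e^{nL(\lambda)})$ for every $\lambda>0$.
\end{prop}

\begin{theo}\label{thrank}
With $\Pi$ defined in \eqref{main},
\[\inf_{x\in\Sigma_n}P_{x,x}(c_n)=\Pi(c)\,\frac{(1-c_n^2)^{(n-2)/2}}{c\sqrt{2\pi n}}\,(1+o(1)).\]
Normal scores reach this asymptotic value. Any sequence of scores which reaches it satisfies $\xi_j(x)\to0$ for all $j\geq3$; that is, each of its moments is within $o(n^{-1/2})$ of the Gaussian moment.
\end{theo}

\begin{proof}
For normal scores, Proposition \ref{normal} and Theorem \ref{thmehler} give
\[P_{x,x}(c_n)/p_n(c_n)\to\prod_{j\geq3}M_{c^j}(0,0)=\Pi(c).\]
Now take arbitrary scores, and a subsequence along which this ratio has a finite limit $R$. Lemma \ref{far} forces $w(x)\to0$. We apply Lemma \ref{near}(i) to two independent uniform rearrangements of $x$. Since the limit matrix in Lemma \ref{low} is positive definite, we get for every $K$
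\[R\geq\limsup_n\sum_{|\m|\leq K}c^{|\m|}H_\m(\xi(x))^2.\]
For $K\geq j$ the sum contains the term $c^j\xi_j(x)^2$, so every sequence $\xi_j(x)$ is bounded. If $u$ is any coordinatewise limit point of $\xi(x)$, letting $K\to\infty$ gives
\[R\geq\prod_{j\geq3}M_{c^j}(u_j,u_j)=\Pi(c)\exp\Big(\sum_{j\geq3}\frac{c^j}{1+c^j}\,u_j^2\Big).\]
Hence $R\geq\Pi(c)$, and equality requires $u=0$. We conclude with \eqref{pn}.
\end{proof}

\begin{rem}\rm
The determinant formula of \cite{Pal}, applied formally to the unbounded kernel $M_c$, gives the full product $\prod_{j\geq1}(1-c^{2j})^{-1/2}$. Its first two factors are exactly the spherical prefactor in \eqref{Z0}. They correspond to the two empirical moments which Pearson's coefficient already fixes. Using ranks fixes all the other moments, and each of them contributes one factor of $\Pi(c)$.
\end{rem}

\section{Proofs}\label{proofs}

In this section we write $t=\lambda_c$.

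\subsection{Proof of Proposition \ref{laplace}}

Gegenbauer's expansion of the exponential \cite{Wat} states that $e^{z\langle x,y\rangle}$ is the sum over $k$ of $Z_k(z)$ times the reproducing kernel of the harmonics of degree $k$. Averaging over $\tau$ projects on the symmetric harmonics, which gives \eqref{gegen}. In particular $Z_0(\lambda)=E(e^{n\lambda r_n})$ in the spherical case, and its equivalent is \cite[Proposition 2.2]{TZ}.

Put $R_\nu=I_{\nu+1}/I_\nu$, so that $Z_{k+1}(z)/Z_k(z)=R_{\alpha+k}(nz)$. The other assertions follow from the bounds of Amos \cite{Amos}:
\begin{equation}\label{amos}
r_0\Big(\frac v{2\nu+2}\Big)\leq R_\nu(v)\leq r_0\Big(\frac v{2\nu}\Big)\qquad(v>0,\ \nu>0).
\end{equation}
\hfill$\square$

We also need these functions at complex arguments.

\begin{techlem}\label{tech}
\begin{itemize}
\item[(a)] The function $L$ is holomorphic on $\HH$, and $\Re L(t+iu)<L(t)$ for real $u\neq0$.
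\item[(b)] Locally uniformly on $\HH$, we have $\frac1n\log Z_{k_n}\to L$ whenever $k_n=o(n)$, and $Z_k/Z_0\to r_0^k$ for fixed $k$.
\item[(c)] There are $A\in(0,t]$ and $q\in(0,1)$ such that, for all $n,k$ and $|u|\leq A$,
\[\Big|\frac{Z_k(t+iu)}{Z_0(t+iu)}\Big|\leq q^k\,\frac{Z_k(4t)}{Z_0(4t)}.\]
\end{itemize}
\end{techlem}

\begin{proof}
(a) The function $r=r_0(z)$ is holomorphic on $\HH$, and so is its primitive $L$. From $z=r/(1-r^2)$ we get $\Im z=\Im r\,(1+|r|^2)/|1-r^2|^2$. Hence $\frac d{du}\Re L(t+iu)=-\Im r_0(t+iu)$ has the sign of $-u$.

(b) The function $I_\nu$ has no zero in $\HH$, and $R_\nu(v)=\sum_l2v/(v^2+j_{\nu,l}^2)$, where the $j_{\nu,l}$ are the positive zeros of the Bessel function of order $\nu$ \cite{Wat}. Since $|v^2+j^2|\geq(|v|^2+j^2)\cos(\arg v)$ for real $j$,
\begin{equation}\label{sector}
|R_\nu(v)|\leq\frac{|v|}{\Re v}\,R_\nu(|v|)\qquad(v\in\HH).
\end{equation}
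By \eqref{amos}, \eqref{sector} and Vitali's theorem, $R_{\alpha+k_n}(nz)\to r_0(z)$ locally uniformly. This gives the second assertion. For the first one, note that
\[\frac1n(\log Z_k)'(z)=\frac k{nz}+R_{\alpha+k}(nz),\]
and that $\frac1n\log Z_{k_n}(t)\to L(t)$ by \eqref{Z0} and \eqref{amos}.

(c) Let $z=t+iu$ with $|u|\leq t$, let $\nu\geq\alpha\geq3$, and put $v=nt/\nu\leq3t$. By \eqref{amos} and \eqref{sector},
\[|R_\nu(nz)|\leq\frac{|z|}t\,r_0(v),\qquad R_\nu(4nt)\geq r_0(3v/2).\]
The ratio $r_0(v)/r_0(3v/2)$ is continuous, smaller than $1$, and tends to $2/3$ at $0$. Its supremum $q_0$ over $(0,3t]$ is thus smaller than $1$. Choose $A$ such that $q=q_0\sqrt{1+A^2/t^2}<1$, and multiply over $\nu=\alpha,\dots,\alpha+k-1$.
\end{proof}

\subsection{Proof of Lemma \ref{far}}

If the lemma fails, there are, along a subsequence, vectors $x$ with $w(x)\geq\varepsilon$ and numbers $c_n'\to c$ such that
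\begin{equation}\label{contr}
P_{x,x}(c_n')\leq e^{-nL^*(c)+o(n)}.
\end{equation}
Round the coordinates to multiples of $h=1/\log n$ and standardize again. This moves $x$ by $o(\sqrt n)$, so \eqref{contr} still holds with another sequence $c_n'\to c$, and now $w(x)\geq\varepsilon/2$. The squares of $D\geq2$ distinct multiples of $h$ add up to at least a constant times $h^2D^3$. The number $D$ of distinct coordinates is therefore $O((n/h^2)^{1/3})$, and $D^2\log n=o(n)$.

\medskip\noindent{\it Counting permutations.} Let $\mathcal I_n$ be the minimal mutual information $I(X;Y)$ over the couplings with $X,Y\sim\mu_x$ and $E(XY)\geq c_n'$. By convexity there is a symmetric minimizer $(\kappa_{ab})$. Put $n_a=n\mu_x(\{a\})$, and define
\[N_{ab}=\lfloor n\kappa_{ab}\rfloor\quad(a\neq b),\qquad N_{aa}=n_a-\sum_{b\neq a}N_{ab}.\]
This table has both margins equal to $(n_a)$. It satisfies
\[\sum_{a,b}|N_{ab}-n\kappa_{ab}|\leq2D^2,\qquad\sum_{a,b}N_{ab}(a-b)^2\leq2n(1-c_n').\]
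So $\langle x,\tau x\rangle\geq nc_n'$ whenever $(N_{ab})$ is the contingency table of $(x,\tau x)$. We use Stirling's formula and the bound $|u\log u-v\log v|\leq(1+|u-v|)(1+\log n)$ on $[0,n]$ to get
\[P_{x,x}(c_n')\geq\frac{(\prod_an_a!)^2}{n!\prod_{a,b}N_{ab}!}=\exp\big(-n\mathcal I_n+O(D^2\log n)\big).\]
With \eqref{contr}, this gives $\mathcal I_n\geq L^*(c)-o(1)$.

\medskip\noindent{\it Bounding the information.} We use the midpoint coupling of \cite[Proposition 6]{ZCOW}, and include the short argument. Let $\lambda\geq0$ and $s=r_0(\lambda)$. Take independent $X\sim\mu_x$ and $G\sim\gamma$, put $T=\sqrt s\,X+\sqrt{1-s}\,G$, and let $Y$ be a conditionally independent copy of $X$ given $T$. Let $f$ be the density of $T$ with respect to $\gamma$, and let $\mathcal K_n(\lambda)=E\log f(T)\geq0$ be the corresponding relative entropy.

The triple $(X,T,Y)$ has density $M_{\sqrt s}(a,z)M_{\sqrt s}(z,b)/f(z)$ with respect to $\mu_x\otimes\gamma\otimes\mu_x$. If $g$ is the density of $(X,Y)$ with respect to $\mu_x\otimes\mu_x$, the semigroup property of $M$ gives $E(f(T)\mid X,Y)=M_s(X,Y)/g(X,Y)$. By Jensen's inequality and \eqref{mehler},
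\[\mathcal K_n(\lambda)\leq\lambda E(XY)-L(\lambda)-I(X;Y).\]
Lagrange duality for the finite dimensional convex problem defining $\mathcal I_n$ now yields
\[L^*(c)-o(1)\leq\mathcal I_n\leq\sup_{\lambda\geq0}\{c_n'\lambda-L(\lambda)-\mathcal K_n(\lambda)\}.\]
As $L$ is strictly convex, there are $\lambda_n\to t$ with $\mathcal K_n(\lambda_n)\to0$. By Pinsker's inequality, the corresponding variables $T$ converge in law to $\gamma$. The laws $\mu_x$ are tight, and characteristic functions show that their only limit point is $\gamma$. Their second moments equal $1$, so $w(x)\to0$. This is a contradiction.\hfill$\square$

\subsection{Proof of Lemma \ref{near}}

In Steps 1 and 2, $U$ and $V$ are independent exchangeable vectors of $\Sigma_n$, possibly with different laws, and $w(U),w(V)\leq\varepsilon_n$. In case (ii) they are uniform rearrangements of $x$ and $y$. With $A$ given by Technical Lemma \ref{tech}, we define the truncated inversion integral
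\begin{equation}\label{defJ}
\J(F)=\frac1{2\pi i}\int_{t-iA}^{t+iA}F(z)\,\frac{dz}z.
\end{equation}
Let $m=\lfloor n/2\rfloor$. For two vectors $u,v\in\R^n$, put
\[d_j(u,v)=|u_{2j}-u_{2j-1}|\,|v_{2j}-v_{2j-1}|,\qquad\omega_{u,v}=\frac1m\sum_{j=1}^m\delta_{d_j(u,v)}.\]
Let $\omega$ be the law of $d_1$ when the pairs $(u_i,v_i)$ are i.i.d. standard Gaussian with correlation $c$. This law has a density. We denote by $\|\cdot\|_{BL}$ the dual bounded Lipschitz norm on measures.

\medskip\noindent{\it Step 1: comparison with Gaussian samples.} We show that for every $\lambda>0$,
\begin{equation}\label{rough}
E\big(e^{\lambda\langle U,V\rangle}\big)\leq e^{nL(\lambda)+o(n)},
\end{equation}
and that for every $\delta>0$ there is $\beta>0$ such that, for large $n$,
\begin{equation}\label{bad}
E\big(e^{t\langle U,V\rangle};\ \|\omega_{U,V}-\omega\|_{BL}>\delta\big)\leq e^{nL(t)-\beta n}.
\end{equation}
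Let $G,G'$ be independent standard Gaussian vectors, independent of $(U,V)$. Rearrange $U$ in the order of $G$, and $V$ in the order of $G'$. The new pair has the same law as before, and it is independent of the order statistics of $G$ and $G'$. Choose $\varepsilon_n'\to0$ such that the event $\mathcal E=\{w(G),w(G')\leq\varepsilon_n'\}$ has probability at least $1/2$. By independence, restricting the two expectations to $\mathcal E$ divides them by at most $2$.

On $\mathcal E$ we have $|U-G|=\sqrt n\,W_2(\mu_U,\mu_G)=o(\sqrt n)$ uniformly, and likewise for $V-G'$. By the Cauchy--Schwarz inequality, $\sum_j|d_j(U,V)-d_j(G,G')|=o(n)$, so $\|\omega_{U,V}-\omega_{G,G'}\|_{BL}=o(1)$. By \eqref{mehler}, still on $\mathcal E$,
\[e^{\lambda\langle U,V\rangle}=e^{nL(\lambda)+o(n)}\prod_{i=1}^nM_{r_0(\lambda)}(G_i,G_i').\]
The product is a probability density, which proves \eqref{rough}. For $\lambda=t$, it makes the $d_j(G,G')$ i.i.d. with law $\omega$, and Sanov's theorem gives \eqref{bad}.

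\medskip\noindent{\it Step 2: random transpositions.} Put $J_k=\J(Z_k(z)e^{-nc_nz})$, which is real. We show that
\begin{equation}\label{key}
\sum_{k\geq0}J_k\,Ea_k(U,V)=(1+o(1))\,P(\langle U,V\rangle\geq nc_n)+o(p_n(c_n)).
\end{equation}
Independently for each $j\leq m$, exchange $V_{2j-1}$ and $V_{2j}$ with probability $1/2$. This changes neither the law of $(U,V)$ nor the numbers $d_j$. Conditionally on the initial pair, the new value of $\langle U,V\rangle-nc_n$ is distributed as
\[W=b-\sum_{j=1}^md_jB_j,\]
where $b$ is a real number and the $B_j$ are independent and uniform on $\{0,1\}$. Its Laplace transform is
\[F(z)=e^{bz+n\ell_n(z)},\qquad\ell_n(z)=\frac mn\int\log\frac{1+e^{-zv}}2\;\omega_{U,V}(dv).\]

Fix $\eta>0$. We claim that there is $\delta>0$ with the following property. For all $n\geq1/\delta$, all $b\in\R$, and all $(d_j)$ whose empirical measure is within $\delta$ of $\omega$,
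\begin{equation}\label{claim}
|\J(F)-P(W\geq0)|\leq\eta\,P(W\geq0)+e^{-\delta n}F(t).
\end{equation}
Otherwise, take a sequence of counterexamples with $\delta\to0$. The integrand defining $\ell_n$ is bounded and Lipschitz in $v\geq0$, uniformly for $z$ in a compact subset of $\HH$. Hence $\ell_n$ converges locally uniformly to
\[\ell(z)=\frac12\int\log\frac{1+e^{-zv}}2\;\omega(dv).\]
Since $\omega$ has a density, $\ell''(t)>0$ and $\Re\ell(t+iu)<\ell(t)$ for all $u\neq0$. Along a subsequence, $\theta_n=-b/n$ either stays away from $\ell'(t)$ or converges to it. In the first case, Lemma \ref{saddle}(i) and Chernoff's bound show that $|\J(F)|+P(W\geq0)\leq e^{-\beta n}F(t)$, with a fixed $\beta>0$. In the second case, Lemma \ref{saddle}(iii) gives $\J(F)\sim P(W\geq0)$. In both cases \eqref{claim} eventually holds, which proves the claim.

When the empirical measure is not within $\delta$ of $\omega$, we bound both $|\J(F)|$ and $P(W\geq0)$ by $F(t)$. We now average over the initial pair, using \eqref{gegen}, \eqref{rough} and \eqref{bad}. For some $\beta'>0$ and large $n$,
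\[\Big|\sum_kJ_k\,Ea_k(U,V)-P(\langle U,V\rangle\geq nc_n)\Big|\leq\eta\,P(\langle U,V\rangle\geq nc_n)+e^{-nL^*(c)-\beta'n}.\]
Since $\eta$ is arbitrary, \eqref{key} follows.

\medskip\noindent{\it Step 3: the coefficients $J_k$.} By Technical Lemma \ref{tech}(a,b), Lemma \ref{saddle} applies with $\ell_n=\frac1n\log Z_0$, $\ell=L$ and $\theta_n=c_n$. Part (iii) gives $J_0\sim p_n(c_n)$. Part (ii), with $g_n=Z_k/Z_0$, then gives
\begin{equation}\label{J1}
J_k=(c^k+o(1))\,p_n(c_n)\qquad\text{for fixed }k.
\end{equation}
Part (ii) also applies to $\ell_n=\frac1n\log Z_{k_n'}$, for any $k_n'=o(n)$, and shows that $J_{k_n'}>0$ for large $n$. Given $k_n=o(n)$, we let $k_n'$ minimize $J_k$ over $k\leq k_n$ and obtain
\begin{equation}\label{J2}
J_k>0\qquad\text{for large }n\text{ and all }k\leq k_n.
\end{equation}
Finally, by \eqref{gauss} below, \eqref{Z0} and \eqref{pn},
\[e^{-nc_nt}\int_{-A}^A|Z_0(t+iu)|\,du=O\big(n^{-1/2}e^{n(L(t)-c_nt)}\big)=O(p_n(c_n)).\]
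The last equality holds because $c_n-c=O(n^{-1/2})$. Technical Lemma \ref{tech}(c) now gives a constant $C$ such that, for large $n$,
\begin{equation}\label{J3}
|J_k|\leq Cq^k\,\frac{Z_k(4t)}{Z_0(4t)}\,p_n(c_n)\qquad\text{for all }k.
\end{equation}

\medskip\noindent{\it Step 4: conclusion.} In case (i), all the numbers $Ea_k(U,V)$ are nonnegative. By \eqref{J3}, \eqref{gegen} and \eqref{rough},
\[\sum_{k>k_n}|J_k|\,Ea_k(U,V)\leq Cq^{k_n}\,\frac{E(e^{4t\langle U,V\rangle})}{Z_0(4t)}\,p_n(c_n)\leq q^{k_n}e^{o(n)}p_n(c_n).\]
We can choose $k_n\to\infty$, with $k_n=o(n)$, such that this is $o(p_n(c_n))$. In \eqref{key}, the terms with $K<k\leq k_n$ are nonnegative by \eqref{J2}, and those with $k\leq K$ are given by \eqref{J1}. The errors $o(p_n(c_n))$ are absorbed because $a_0=1$. This proves (i).

In case (ii), condition \eqref{tame} bounds $\sum_k|a_k(x,y)|Z_k(4t)/Z_0(4t)$ uniformly in $n$. By \eqref{Z0}, each $a_k(x,y)$ is bounded. By \eqref{J3}, the terms with $k>K$ contribute $O(q^K)\,p_n(c_n)$ to \eqref{key}, uniformly in $K$. We conclude with \eqref{J1}.\hfill$\square$

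\subsection{Proof of Lemma \ref{low}}

The span of $\mathcal B_0,\dots,\mathcal B_K$ consists of the restrictions to $\Sigma_n$ of the symmetric polynomials of degree at most $K$. Such a polynomial is a polynomial in $\xi_1,\xi_2,\dots$ of weighted degree at most $K$, where $\xi_j$ has weight $j$. As $\xi_1=\xi_2=0$ on $\Sigma_n$, this space is spanned by the $H_\m(\xi)$ with $|\m|\leq K$. In particular,
\[\sum_ks^k\,\#\mathcal B_k\leq\sum_ks^k\,\#\{\m:|\m|\leq k\}=\frac1{1-s}\prod_{j\geq3}\frac1{1-s^j}<\infty.\]

Let $G$ be a standard Gaussian vector, with empirical mean $\bar G$ and empirical standard deviation $S$. Then $\hat G$ has law $\sigma_n$ and is independent of $S$. Both $\bar G$ and $S-1$ are $O_P(n^{-1/2})$, and $EH_j'(G_1)=E(G_1H_j'(G_1))=0$ for $j\geq3$. Taylor's formula therefore gives
\begin{equation}\label{delta}
\xi_j(\hat G)=\xi_j(G)+o_P(1)\qquad(j\geq3).
\end{equation}
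So under $\sigma_n$, the $\xi_j$, $j\geq3$, converge jointly in law to independent standard Gaussian variables.

The moments converge too. Indeed, $S^j\big(\frac1n\sum_i\hat G_i^j-EG_1^j\big)$ is a fixed polynomial in the empirical moments of $G$, since $EG_1^j=0$ for odd $j$. This polynomial vanishes at the Gaussian moments, so it is $O(n^{-1/2})$ in every $L^p$. As $S$ is independent of $\hat G$ and its moments tend to $1$, each $\xi_j(\hat G)$ is bounded in every $L^p$.

The Gram matrix of $(H_\m(\xi))_{|\m|\leq K}$ in $L^2(\sigma_n)$ thus tends to the identity. Orthonormalize this family in the order of increasing $|\m|$. We obtain bases $\mathcal B_0,\dots,\mathcal B_K$, through a transition matrix which tends to the identity. Since $a_k$ does not depend on the choice of $\mathcal B_k$, the lemma follows.\hfill$\square$

\subsection{Proof of Proposition \ref{normal}}

\noindent{\it Step 1: estimates on the scores.} Before standardization, both vectors of scores $(b_i)$ satisfy
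\[b_{n+1-i}=-b_i,\qquad\frac{i-1}n\leq\Phi(b_i)\leq\frac in,\qquad b_n\leq\sqrt{2\log n}.\]
This is immediate for the van der Waerden scores. For $b_i=EG_{(i)}$, the last inequality is the usual bound on a Gaussian maximum. The concavity of $\log\Phi$ gives
\[\log\Phi(b_i)\geq E\log\Phi(G_{(i)})=-\sum_{k=i}^n\frac1k\geq\log\frac{i-1}n,\]
and the upper bound on $\Phi(b_i)$ follows by symmetry.

At any point $v$, the distribution function of $\mu_b$ therefore differs from $\Phi(v)$ by at most $\min(1/n,e^{-v^2/2})$. It follows that $\frac1n\sum_ib_i^2=1+O(n^{-a})$ for every $a<1$. After rescaling, the distribution function $\Phi_n$ of $\mu_x$ satisfies, for large $n$,
\begin{equation}\label{cdf}
|\Phi_n(v)-\Phi(v)|\leq C_{a,\theta}\,n^{-a}e^{-\theta v^2/2}\qquad(a,\theta>0,\ a+\theta<1).
\end{equation}
Let $s<s'$ belong to $(0,1)$. We have $M_s(v,v)=(1-s^2)^{-1/2}e^{sv^2/(1+s)}$ and $s/(1+s)<1/2$. An integration by parts and \eqref{cdf} give
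\begin{equation}\label{trace}
\frac1n\sum_iM_s(x_i,x_i)=O(1).
\end{equation}
Since $H_j'=\sqrt j\,H_{j-1}$, we have $\sum_js^jH_j'(v)^2\leq CM_{s'}(v,v)$. Also $\xi_j(x)=-\sqrt n\int H_j'(\Phi_n-\Phi)\,dv$ for $j\geq1$. We apply Minkowski's inequality, and then \eqref{cdf} with $\frac{s'}{1+s'}<\theta<\frac12<a<1-\theta$:
\begin{equation}\label{small}
\Big(\sum_{j\geq1}s^j\xi_j(x)^2\Big)^{1/2}\leq C\sqrt n\int M_{s'}(v,v)^{1/2}\,|\Phi_n(v)-\Phi(v)|\,dv\longrightarrow0.
\end{equation}
This proves the first assertion.

\medskip\noindent{\it Step 2: a permanent.} Let $s=r_0(\lambda)$ and $h_j=n^{-1/2}(H_j(x_i))_{i\leq n}\in\R^n$. Consider the positive semidefinite matrices
\[{\bf M}=\Big(\frac{M_s(x_i,x_l)}n\Big)_{i,l}=h_0h_0^\top+{\bf B},\qquad{\bf B}=\sum_{j\geq1}s^jh_jh_j^\top.\]
By \eqref{mehler}, $Z_{x,x}(\lambda)e^{-nL(\lambda)}=\frac{n^n}{n!}\operatorname{per}{\bf M}$. We adapt a bound of Han and Niles-Weed \cite{HNW} for doubly stochastic matrices.

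Let $\theta_1\geq\dots\geq\theta_n$ be the eigenvalues of $\bf M$, and let $\zeta$ be a circular complex Gaussian vector with covariance $\bf M$. Then $|\zeta|^2$ is a sum of independent exponential variables with means $\theta_i$. Wick's formula and the arithmetic--geometric mean inequality give
\begin{equation}\label{perm}
\frac{n^n}{n!}\operatorname{per}{\bf M}=\frac{n^n}{n!}\,E\prod_i|\zeta_i|^2\leq\frac{E|\zeta|^{2n}}{n!}=\sum_{k_1+\dots+k_n=n}\ \prod_i\theta_i^{k_i}.
\end{equation}
By \eqref{small}, the moments of $\mu_x$ converge to those of $\gamma$, so $\langle h_j,h_l\rangle\to\delta_{jl}$. By \eqref{trace} applied to $s'$, we have $\sum_{j>N}s^j|h_j|^2\leq C(s/s')^N$. Hence $\operatorname{tr}{\bf B}=O(1)$, and the operator norm of $\bf B$ tends to $s$. For large $n$ it is at most $s'$.

By interlacing, $\theta_{i+1}$ is at most the $i$-th largest eigenvalue of $\bf B$, so
\[\prod_{i\geq2}(1-\theta_i)^{-1}\leq\exp\Big(\frac{\operatorname{tr}{\bf B}}{1-s'}\Big)=O(1).\]
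The top eigenvalue satisfies $\theta_1\geq h_0^\top{\bf M}h_0\geq1$ and $h_0^\top(\theta_1-{\bf B})^{-1}h_0=1$. Multiplying the last equation by $\theta_1$ gives
\[\theta_1-1=h_0^\top{\bf B}(\theta_1-{\bf B})^{-1}h_0\leq\frac{h_0^\top{\bf B}h_0}{1-s'}=\frac{\sum_{j\geq1}s^j\xi_j(x)^2}{n(1-s')}=o(1/n).\]
The right-hand side of \eqref{perm} is at most $\theta_1^n\prod_{i\geq2}(1-\theta_i)^{-1}$, which is therefore bounded.\hfill$\square$

\section{Further results}\label{further}

\subsection{On the assumptions}\label{assumptions}

Exchangeability cannot be removed from Theorem \ref{thexch}. Jenssen, Joos and Perkins \cite{JJP} proved that, for some $\kappa>0$ depending on $c$ and for large $n$, the sphere $\Sigma_n$ contains at least $\kappa n/p_n(c)$ points with pairwise correlations at most $c$. Let $\bf X$ and $\bf Y$ be independent and uniform on this set, and take $c_n=c+n^{-2}$. Then
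\[P(r_n\geq c_n)=P({\bf X}={\bf Y})=O(p_n(c_n)/n),\]
although $E(e^{n\lambda r_n})$ is at least its spherical value for every $\lambda>0$, by the positivity of the harmonic expansion.

The two samples must also have the same law, or the same scores. If $x$ is a vector of normal scores and $y=(n-1,-1,\dots,-1)/\sqrt{n-1}$, then $\langle x,\tau y\rangle/n\leq\max_ix_i/\sqrt{n-1}$. Hence $P_{x,y}(c)=0$ for large $n$.

\subsection{Permutation test and Bahadur exact slope}

Let $(X_i,Y_i)$ be i.i.d. Gaussian pairs with correlation $\rho\in(0,1)$. There are two classical ways to test independence with $r_n$. Student's test has $p$-value $p_n(r_n)$. Its Bahadur exact slope is $-\log(1-\rho^2)$, which is optimal \cite{TZ}. Pitman's permutation test \cite{Pit} has $p$-value $P_{\hat{\bf X},\hat{\bf Y}}(r_n)$, and it remains valid for non Gaussian data. Both $p$-values are exponentially small, and their logarithms fluctuate at the scale $\sqrt n$. Their ratio nevertheless has a limit law.

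\begin{theo}\label{thpitman}
Let $(N_j,N_j')_{j\geq3}$ be independent standard Gaussian variables. Then
\[\log\frac{P_{\hat{\bf X},\hat{\bf Y}}(r_n)}{p_n(r_n)}\ \xrightarrow{\ \mathrm{law}\ }\ \log\Pi(\rho)+\frac12\sum_{j\geq3}\rho^j\big(N_j^2-N_j'^{\,2}\big).\]
The limit has mean $\log\Pi(\rho)$ and variance $\rho^6/(1-\rho^2)$.
\end{theo}

\begin{proof}
We may assume that the marginals are standard. Each of $\hat{\bf X}$ and $\hat{\bf Y}$ has law $\sigma_n$. By Proposition \ref{laplace} and Lemma \ref{low}, for every $\lambda>0$,
\[\int Z_{x,x}(\lambda)\,\sigma_n(dx)=\sum_k\#\mathcal B_k\,Z_k(\lambda)\leq Z_0(\lambda)\sum_k\#\mathcal B_k\,r_0(2\lambda)^k=O(e^{nL(\lambda)}).\]
Hence $\big(Z_{\hat{\bf X},\hat{\bf X}}(4\lambda_\rho)+Z_{\hat{\bf Y},\hat{\bf Y}}(4\lambda_\rho)\big)e^{-nL(4\lambda_\rho)}$ is tight. So is $\sqrt n(r_n-\rho)$.

We have $E(H_j(X_1)H_l(Y_1))=\rho^j\delta_{jl}$. By \eqref{delta} and the central limit theorem, the pairs $(\xi_j(\hat{\bf X}),\xi_j(\hat{\bf Y}))_{j\geq3}$ converge jointly in law to independent standard Gaussian pairs $(u_j,v_j)$ with correlations $\rho^j$.

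From any subsequence we can extract another one along which all these variables converge jointly in law. By Skorokhod's representation, we may assume that they converge almost surely. Theorem \ref{thmehler} then applies with $c=\rho$ and $c_n=r_n$, and the ratio converges to $\prod_{j\geq3}M_{\rho^j}(u_j,v_j)$. It remains to write
\[\log M_s(u,v)=-\frac12\log(1-s^2)+\frac s2\Big(\frac{(u+v)^2}{2(1+s)}-\frac{(u-v)^2}{2(1-s)}\Big).\]
When $(u,v)$ is a standard Gaussian pair with correlation $s$, the two fractions are squares of independent standard Gaussian variables.
\end{proof}

The two tests thus have the same exact slope. More precisely, conditioning on the order statistics multiplies the $p$-value by a random factor of order one. The geometric mean of its limit law is the constant $\Pi(\rho)$ of Theorem \ref{thrank}.

\appendix
\section{Appendix: saddle point method}

We give the form of the classical method of \cite{BR,Stone,CS} which is used above. Fix $t,A>0$ and define $\J$ by \eqref{defJ}.

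\begin{lem}\label{saddle}
Let $\ell_n$ be holomorphic on $\HH$, real on $(0,\infty)$, and converge locally uniformly to $\ell$. Assume that $\ell''(t)>0$ and that $\Re\ell(t+iu)<\ell(t)$ for all real $u\neq0$. Let $\theta_n\in\R$ and $F_n(z)=e^{n(\ell_n(z)-\theta_nz)}$.
\begin{itemize}
\item[(i)] If $\liminf|\theta_n-\ell'(t)|>0$, there is $\beta>0$ such that, for large $n$,
\[|\J(F_n)|+\inf_{\lambda>0}F_n(\lambda)\leq e^{-\beta n}F_n(t).\]
\item[(ii)] If $\theta_n\to\ell'(t)$, there are $t_n\to t$ with $\ell_n'(t_n)=\theta_n$ for large $n$. For holomorphic functions $g_n$ converging locally uniformly on $\HH$ to $g$,
\[\J(g_nF_n)=(g(t)+o(1))\,\frac{F_n(t_n)}{t\sqrt{2\pi n\ell''(t)}}.\]
\item[(iii)] If $\theta_n\to\ell'(t)$ and $F_n(z)=E(e^{zW_n})$ for real random variables $W_n$, then $P(W_n\geq0)\sim\J(F_n)$.
\end{itemize}
\end{lem}

\begin{proof}
For every $A'>0$ there are $h\in(0,t)$ and $\kappa>0$ such that, for large $n$,
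\begin{equation}\label{gauss}
|F_n(\lambda+iu)|\leq F_n(\lambda)\,e^{-\kappa nu^2}\qquad(|\lambda-t|\leq h,\ |u|\leq A').
\end{equation}
This follows from Taylor's formula for small $u$, and from compactness and uniform convergence for the other values.

(i) After decreasing $h$, we have $|\ell_n'-\theta_n|\geq\delta>0$ on $[t-h,t+h]$. So $F_n$ decreases from $t$ to one endpoint $t'$ of this interval, and $F_n(t')\leq e^{-n\delta h}F_n(t)$. Move the segment of integration to $\Re z=t'$. By \eqref{gauss}, the new segment contributes $O(F_n(t'))$, and the two horizontal sides contribute $O(e^{-\kappa nA^2}F_n(t))$.

(ii) The points $t_n$ exist because $\ell''(t)>0$. Move the segment to $\Re z=t_n$. Between $t$ and $t_n$ we have $F_n=F_n(t_n)e^{o(n)}$, so the horizontal sides are negligible by \eqref{gauss}. On the vertical side, $F_n(t_n+iv/\sqrt n)/F_n(t_n)\to e^{-\ell''(t)v^2/2}$, and \eqref{gauss} allows dominated convergence.

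(iii) Define the measures
\[m_n(dv)=\sqrt{2\pi n\ell''(t)}\ \frac{e^{t_nv}}{F_n(t_n)}\,P(W_n\in dv).\]
Let $\varphi(v)=\int e^{iuv}\psi(u)\,du$ be integrable, with $\psi$ continuous and compactly supported. As in (ii),
\[\int\varphi\,dm_n=\sqrt{2\pi n\ell''(t)}\int\psi(u)\,\frac{F_n(t_n+iu)}{F_n(t_n)}\,du\longrightarrow2\pi\psi(0)=\int\varphi(v)\,dv.\]
This applies to the strictly positive function $\varphi_0(v)=(\sin^2v+\sin^2\pi v)/v^2$, and to $e^{iav}\varphi_0(v)$ for every real $a$. By L\'evy's continuity theorem, $\varphi_0m_n$ converges weakly to $\varphi_0(v)\,dv$. Hence $m_n$ converges vaguely to Lebesgue measure.

Translating $\varphi_0$ does not change $|\psi|$. The same formula and \eqref{gauss} therefore bound $m_n([a,a+1])$ uniformly in $a$ and in large $n$. It follows that
\[\frac{\sqrt{2\pi n\ell''(t)}}{F_n(t_n)}\,P(W_n\geq0)=\int_{[0,\infty)}e^{-t_nv}\,m_n(dv)\longrightarrow\frac1t,\]
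and we compare with (ii) for $g_n=1$.
\end{proof}

\end{document}
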